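# An Elementary Proof of the Chen–Florian Optimality Conditions for Nonlinear Bilevel Programming

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Chen and Florian (1991) stated first-order necessary conditions for the bilevel programming problem (BLPP) in terms of the generalized gradient of the marginal function. We prove these conditions, and the sensitivity estimate behind them, using only minimization on compact sets, the first and second derivative tests, and separation of convex sets.

The setting is theirs: smooth data, an inf-bounded second level, interior points of the ambient sets, and Rockafellar's second-order qualification at the solution. The marginal function must be locally Lipschitz. We prove that it is when all second-level solutions are qualified or the marginal map is lower semicontinuous. The first-level qualification may be Cottle's (which never holds), calmness, partial calmness with the Mangasarian–Fromovitz condition, or Guignard's. An example shows that their equality formulae for the generalized gradient are false, and we prove the valid inclusions.

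**Keywords:** bilevel programming; marginal function; second-order multipliers; penalty function; calmness.

## 1 Introduction

In a bilevel program, one decision maker optimizes over the optimal responses of another:

$$
(BLPP)\qquad \min_{(x,y)\in X\times Y}F(x,y)\quad s.t.\quad y\in\arg\min_{z\in Y}\{f(x,z)\mid g(x,z)\le0\}.
$$

Outrata (1990) and Chen and Florian (1991) reduce it to a single level by means of the optimal value $v(x)$ of the inner problem. The main result of the latter report, its Theorem 2, is a multiplier rule involving the generalized gradient $\partial v$. We refer to that report as CF, and write CF(23) for its formula (23).

The proof in CF rests on two substantial results. One is the Karush–Kuhn–Tucker theorem for Lipschitz programs. The other is the sensitivity theory of Rockafellar (1983, 1984), which is built on augmented Lagrangeans and subdifferential calculus.

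Later treatments keep this division. Ye and Zhu (1995) show that the usual qualifications fail for the single level problem, introduce partial calmness, and combine Clarke's multiplier rule with first-order sensitivity estimates of the type of Gauvin and Dubeau (1982). Ye (2006) treats qualifications of Abadie type. Dempe, Dutta and Mordukhovich (2007) and Mordukhovich, Nam and Phan (2012) use the calculus of limiting and Fréchet subgradients. The self-contained account of Mordukhovich (2019), which allows Lipschitz data, passes through the extremal principle, the intersection and sum rules, and the coderivative criterion. Luo (2026) obtains a multiplier rule by penalization, but takes the Lipschitz continuity and tangential convexity of $v$ as hypotheses.

The purpose of this paper is to show that the theorem of CF needs none of this machinery. We minimize one smooth penalty function jointly in $y$ and in the position of $x$ on a segment. The derivative tests in $y$ produce a second-order multiplier, and the test along the segment bounds the increment of $v$. The resulting inequality gives the Lipschitz property of $v$ and the estimate of $\partial v$ together. The multiplier rule then follows by separation.

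The ingredients have a history. Penalty proofs of multiplier rules go back to McShane (1973). Second-order versions, with a quartic localizing term and limits of subspaces, appear in Arutyunov (1998) and Andreani, Martínez and Schuverdt (2007). Minimizing along a segment is the device behind Rolle's theorem and its nonsmooth descendants (Zagrodny, 1988). The estimates for $v$ are essentially Rockafellar's. What we contribute is the joint minimization that proves them directly.

Three points in the statement of CF need care.

- **The generalized gradient.** CF defines it only for Lipschitz functions, so this property of $v$ is implicit in the theorem. We derive it from the hypotheses under which CF computes $\partial v$.
- **The qualification.** CF leaves it open, naming Cottle's as an example. Since that one never holds, we also cover three that can hold.
- **The formulae CF(23) and CF(24).** The theorem ends by referring to these identities for $\partial v$. They are false, so no proof of them is possible. We prove that their right-hand sides are contained in $\partial v$. Under calmness we also prove that the subgradient in the multiplier rule can be taken from them.

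Section 2 fixes the setting. Section 3 treats the marginal function, and section 4 contains the optimality conditions and the counterexample. Two special cases follow in section 5, and section 6 concludes.

## 2 Preliminaries and the Single Level Problem

Let $X\subseteq\mathbf R^p$, let $Y\subseteq\mathbf R^n$ be closed, and let $g=(g_1,\dots,g_m)$. The function $F$ is of class $C^1$, and $f,g$ are of class $C^2$. As in CF, further first-level constraints are omitted. The *marginal function* and the *marginal map* are

$$
v(x)=\inf\{f(x,y)\mid y\in Y,\ g(x,y)\le0\},\qquad
O(x)=\{y\in Y\mid g(x,y)\le0,\ f(x,y)=v(x)\}.
$$

The BLPP has the same objective and feasible set as

$$
(P2)\qquad \min_{(x,y)\in X\times Y}F(x,y)\quad s.t.\quad f(x,y)-v(x)=0,\quad g(x,y)\le0 .
$$

We fix $x_0$ and $y_0\in O(x_0)$, and make two assumptions throughout.

> *Interiority.* The point $x_0$ is interior to $X$, and $O(x_0)$ lies in the interior of $Y$.
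>
> *Inf-boundedness.* For each $a\in\mathbf R$, the sets $\{y\in Y\mid f(x,y)\le a,\ g(x,y)\le0\}$ are uniformly bounded for $x$ near $x_0$.

The first is implicit in CF, whose conditions contain no normal vectors to $X$ or $Y$. The second follows from the corresponding assumption of CF, and is automatic for compact $Y$. It makes $O(x_0)$ compact.

The map $O$ is *lower semicontinuous* (l.s.c.) at $x_0$ if $\operatorname{dist}(y,O(x))\to0$ as $x\to x_0$, for each $y\in O(x_0)$.

The support function of a nonempty compact set $D$ is $h\mapsto\max_{\xi\in D}\xi\cdot h$. By separation, a vector $\eta$ belongs to the convex hull $\operatorname{co}D$ if and only if $\eta\cdot h$ is at most this maximum for every $h$.

## 3 Differential Estimates for the Marginal Function

If $v$ is Lipschitz near $x_0$, its Clarke directional derivative is

$$
v^0(x_0;h)=\limsup_{x\to x_0,\ t\downarrow0}\frac{v(x+th)-v(x)}{t}.
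$$

This function of $h$ is finite and sublinear. The generalized gradient $\partial v(x_0)$ is the nonempty compact convex set of which it is the support function (Clarke, 1983). Nothing else from nonsmooth analysis will be used.

We recall the multiplier sets of CF, dropping $x_0$ from the notation. Write $l(x,y;\pi)=f(x,y)+\pi\cdot g(x,y)$. For $y\in O(x_0)$, put

$$
I(y)=\{i\mid g_i(x_0,y)=0\},\qquad
M_y(x,z)=\{w\mid \nabla_yg_i(x,z)\cdot w=0\ \text{ for } i\in I(y)\}.
$$

Let $\mathcal M(y)$ consist of the limits of subspaces $M_y(x_j,z_j)$ with $(x_j,z_j)\to(x_0,y)$. Convergence of subspaces means convergence of their orthogonal projectors, so every sequence has a convergent subsequence. Define

$$
\begin{aligned}
\Pi^1(y)&=\{\pi\ge0\mid \pi_i=0\text{ for }i\notin I(y),\ \nabla_yl(x_0,y;\pi)=0\},\\
\Pi^2(y)&=\{\pi\in\Pi^1(y)\mid \nabla^2_{yy}l(x_0,y;\pi)\text{ is positive semidefinite on some }M\in\mathcal M(y)\}.
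\end{aligned}
$$

The singular set $\Pi_0^2(y)$ is defined in the same way with $\pi\cdot g$ in place of $l$. We call $y\in O(x_0)$ *qualified* if $\Pi^2_0(y)=\{0\}$. The Mangasarian–Fromovitz condition implies this.

The *augmentable* set $\Pi^a(y)$ consists of those $\pi\in\Pi^1(y)$ for which $y$ locally minimizes $L(x_0,\cdot)$ for some $r>0$, where

$$
L(x,z)=f(x,z)+\frac1{2r}\sum_i\big([\pi_i+rg_i(x,z)]_+^2-\pi_i^2\big).
$$

This is Rockafellar's saddle point condition. (The display of $L$ in CF omits a term $\frac r2|g|^2$.) Finally, set

$$
D(y)=\{\nabla_xl(x_0,y;\pi)\mid\pi\in\Pi^2(y)\},\qquad
A=\operatorname{co}\{\nabla_xl(x_0,y;\pi)\mid y\in O(x_0),\ \pi\in\Pi^a(y)\}.
$$

The set $A$ is the right-hand side of CF(23), and of CF(24) when $O(x_0)$ is a singleton.

**Proposition 1** *(i) Let $y$ be qualified, $(x_j,z_j)\to(x_0,y)$ and $\epsilon_j\to0$. Suppose that $\pi^j\ge0$ vanishes outside $I(y)$ and that*

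$$
|\nabla_yl(x_j,z_j;\pi^j)|\le\epsilon_j,\qquad
w^T\nabla^2_{yy}l(x_j,z_j;\pi^j)\,w\ge-\epsilon_j|w|^2\quad\text{for } w\in M_y(x_j,z_j). \tag{1}
$$

*Then a subsequence of $(\pi^j)$ converges to an element of $\Pi^2(y)$.*

*(ii) If $\Omega$ is a compact set of qualified points, then $\{(y,\pi)\mid y\in\Omega,\ \pi\in\Pi^2(y)\}$ is compact.*

**Proof.** (i) Along a subsequence, $M_y(x_j,z_j)\to M$ and $(1,\pi^j)/(1+|\pi^j|)\to(\lambda,\pi)\neq0$. Divide (1) by $1+|\pi^j|$ and pass to the limit. At $(x_0,y)$, the function $\lambda f+\pi\cdot g$ then has zero $y$-gradient, and its $y$-Hessian is positive semidefinite on $M$. Since $y$ is qualified, $\lambda\ne0$. Hence $\pi^j\to\pi/\lambda\in\Pi^2(y)$.

(ii) Let $y_j\in\Omega$ and $\pi^j\in\Pi^2(y_j)$. We may assume that $y_j\to y\in\Omega$ and $I(y_j)\subseteq I(y)$. By the definition of $\Pi^2(y_j)$, some $(x_j,z_j)$ within $1/j$ of $(x_0,y_j)$ satisfies (1) with $\epsilon_j=1/j$, even on the larger subspace $M_{y_j}(x_j,z_j)$. Apply (i). □

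The next proposition is the central step.

**Proposition 2** *Let $y$ be qualified and $c\in\mathbf R$. Let $(x_j,y_j)\to(x_0,y)$ with $g(x_j,y_j)\le0$, let $h_j\to h$, and let $0<t_j\to0$. If*

$$
v(x_j+t_jh_j)>f(x_j,y_j)+ct_j\quad\text{for all }j, \tag{2}
$$

*then $\nabla_xl(x_0,y;\pi)\cdot h\ge c$ for some $\pi\in\Pi^2(y)$.*

**Proof.** Take a closed ball $B\subseteq Y$ centred at $y$, and let $j$ be large enough that $y_j\in B$. On $[0,t_j]\times B$ consider

$$
P_j(t,z)=f(x_j+th_j,z)-ct+|z-y_j|^4+r_j\sum_i[g_i(x_j+th_j,z)]_+^3 .
$$

Choose $r_j\ge j$ so large that

$$
P_j(t_j,z)>f(x_j,y_j)=P_j(0,y_j)\quad\text{for all }z\in B. \tag{3}
$$

This is possible by compactness. The relatively open subsets of $B$ on which the inequality holds increase with $r_j$. They contain the points feasible for $x_j+t_jh_j$ by (2), and eventually contain any other point because of the penalty.

Let $(s_j,z_j)$ minimize $P_j$, and put $x_j'=x_j+s_jh_j$. By (3), $s_j<t_j$. Since $P_j(s_j,z_j)\le f(x_j,y_j)$ and $r_j\to\infty$, every cluster point $z$ of $(z_j)$ satisfies

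$$
g(x_0,z)\le0,\qquad f(x_0,z)+|z-y|^4\le f(x_0,y)=v(x_0).
$$

Thus $z_j\to y$, and $z_j$ is eventually interior to $B$.

Put $\pi_i^j=3r_j[g_i(x_j',z_j)]_+^2$. For large $j$ this vanishes outside $I(y)$. The derivative tests at the minimizer read

$$
\begin{aligned}
0&\le\partial_tP_j=\nabla_xl\cdot h_j-c,\\
0&=\nabla_zP_j=\nabla_yl+O(|z_j-y_j|^3),\\
0&\preceq\nabla^2_{zz}P_j=\nabla^2_{yy}l+6r_j\sum_{i\in I(y)}[g_i]_+\nabla_yg_i\nabla_yg_i^T+O(|z_j-y_j|^2),
\end{aligned}
$$

where $l$ and $g$ are evaluated at $(x_j',z_j)$ with multiplier $\pi^j$. The error terms come from the quartic alone.

The sum in the third line vanishes on $M_y(x_j',z_j)$, so the last two lines give (1). By Proposition 1, a subsequence of $(\pi^j)$ tends to some $\pi\in\Pi^2(y)$. The first line gives the assertion in the limit. □

Taking $(x_j,y_j)=(x_0,y)$, $h_j=0$ and $c=-1$ shows that $\Pi^2(y)\ne\emptyset$ for qualified $y$. So $D(y)$ is nonempty and compact. Denote its support function by $\sigma_y$.

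**Corollary 1** *Let $y$ be qualified and $\epsilon>0$. For all $x,x'$ near $x_0$ and all $z$ near $y$ with $g(x,z)\le0$,*

$$
v(x')\le f(x,z)+\sigma_y(x'-x)+\epsilon|x'-x|. \tag{4}
$$

**Proof.** The case $x'=x$ is trivial. If (4) fails along a sequence, write $x_j'=x_j+t_jh_j$ with $t_j>0$ and $|h_j|=1$, and assume that $h_j\to h$. Then (2) eventually holds with $c=\sigma_y(h)+\epsilon/2$, which contradicts Proposition 2. □

**Theorem 1** *Suppose that one of the following holds:*

*(a) every point of $O(x_0)$ is qualified, and $\Omega=O(x_0)$;*

*(b) $y_0$ is qualified, $O$ is l.s.c. at $x_0$, and $\Omega=\{y_0\}$.*

*Then $v$ is Lipschitz near $x_0$ and*

$$
\partial v(x_0)\subseteq\operatorname{co}\bigcup_{y\in\Omega}D(y). \tag{5}
$$

*In case (b), moreover, $A\subseteq\partial v(x_0)$, and every $\xi\in A$ satisfies*

$$
v(x)\ge v(x_0)+\xi\cdot(x-x_0)-o(|x-x_0|). \tag{6}
$$

**Proof.** We can choose $z(x)\in O(x)$ with $\operatorname{dist}(z(x),\Omega)\to0$ as $x\to x_0$. In case (b) this is assumed. In case (a), (4) with $(x,z)=(x_0,y_0)$ gives $\limsup_{x\to x_0}v(x)\le v(x_0)$. By inf-boundedness, the sets $O(x)$ are then nonempty and uniformly bounded near $x_0$. Their cluster points as $x\to x_0$ are feasible and have value at most $v(x_0)$, so they belong to $\Omega$.

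The union in (5) is compact by Proposition 1. Let $\sigma$ be its support function. Given $\epsilon>0$, cover $\Omega$ by finitely many of the neighborhoods provided by Corollary 1, and take $z=z(x)$ in (4). This yields

$$
v(x')-v(x)\le\sigma(x'-x)+\epsilon|x'-x|\quad\text{for all }x,x'\text{ near }x_0 .
$$

Hence $v$ is Lipschitz near $x_0$ and $v^0(x_0;\cdot)\le\sigma$, which is (5).

In case (b), let $y\in O(x_0)$ and $\pi\in\Pi^a(y)$, and put $\xi=\nabla_xl(x_0,y;\pi)$. The function $L$ is of class $C^1$, and $L\le f$ wherever $g\le0$. Also $L(x_0,y)=v(x_0)$ and $\nabla_xL(x_0,y)=\xi$. Choose $z\in O(x)$ with $z\to y$ as $x\to x_0$. Then

$$
v(x)=f(x,z)\ge L(x,z)=L(x_0,z)+\xi\cdot(x-x_0)+o(|x-x_0|),
$$

and $L(x_0,z)\ge v(x_0)$. This proves (6), which is preserved by convex combinations. Finally, (6) gives $\xi\cdot h\le v^0(x_0;h)$ for all $h$, so $\xi\in\partial v(x_0)$. □

If $O(x_0)=\{y_0\}$ and $y_0$ is qualified, the first paragraph of the proof shows that $O$ is l.s.c. at $x_0$. Thus case (b) includes the hypotheses of both CF(23) and CF(24). If also $\Pi^a(y_0)=\Pi^2(y_0)$, the two inclusions give $\partial v(x_0)=A$.

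## 4 First-order Conditions for the BLPP

Unless stated otherwise, gradients are now taken in $(x,y)$ at $(x_0,y_0)$, and $I=I(y_0)$. For $S\subseteq\mathbf R^p$, let $K(S)$ be the set of vectors

$$
\alpha\big(\nabla f-(\xi,0)\big)+\sum_{i\in I}\theta_i\nabla g_i,\qquad\alpha\in\mathbf R,\quad\xi\in S,\quad\theta_i\ge0. \tag{7}
$$

We consider four qualifications for $(P2)$ at $(x_0,y_0)$.

- **(Q1)** *Cottle.* No vector (7) with $\xi\in\partial v(x_0)$, $\alpha\ge0$ and $(\alpha,\theta)\ne0$ is zero.
- **(Q2)** *Calmness* (Clarke, 1983). For some $\kappa>0$, the function $F+\kappa\max\{|f-v|,g_1,\dots,g_m\}$ has a local minimum at $(x_0,y_0)$.
- **(Q3)** *Partial calmness with the Mangasarian–Fromovitz condition* (Ye and Zhu, 1995). For some $\kappa>0$, the function $F+\kappa(f-v)$ has a local minimum on $\{g\le0\}$ at $(x_0,y_0)$. In addition, some $e_0$ satisfies $\nabla_yg_i\cdot e_0\le-1$ for all $i\in I$.
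- **(Q4)** *Guignard.* The polar $T^\circ$ of the contingent cone to the feasible set of $(P2)$ lies in $K(\partial v(x_0))$.

The last item accounts for the open wording of CF. Every vector of $T^\circ$ equals $-\nabla F$ for some $C^1$ function $F$ minimized on the feasible set at $(x_0,y_0)$ (Rockafellar and Wets, 1998, Theorem 6.11). So any condition on the constraints alone that ensures the multiplier rule for all objectives implies (Q4). This remark is not used in the proof.

**Theorem 2** *Let $(x_0,y_0)$ be a local solution of the BLPP, with $y_0$ qualified. Let $v$ be Lipschitz near $x_0$, as it is in cases (a) and (b) of Theorem 1. If one of (Q1)–(Q4) holds, there are $\alpha\in\mathbf R$, $\theta\in\mathbf R^m$ and $\xi\in\partial v(x_0)$ such that, at $(x_0,y_0)$,*

$$
\nabla_xF+\alpha(\nabla_xf-\xi)+\theta^T\nabla_xg=0, \tag{8}
$$

$$
\nabla_yF+\alpha\nabla_yf+\theta^T\nabla_yg=0, \tag{9}
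$$

$$
\theta_ig_i=0\ \ (i=1,\dots,m),\qquad f-v=0,\qquad g\le0,\qquad\theta\ge0. \tag{10}
$$

*In cases (a) and (b), $\xi$ belongs to the right-hand side of (5). Under (Q2) or (Q3), one may take $\alpha\ge0$, and in case (b) one may then prescribe $\xi$ to be any element of $A$.*

These are the conditions CF(26)–(31). The hypothesis $\Pi^2(y_0)\ne\emptyset$ of CF is not needed, since it was proved above.

**Proof.** The point $(x_0,y_0)$ is feasible, so it suffices to show that $-\nabla F\in K(S)$. Here $S=\partial v(x_0)$, or $S=\{\xi\}$ if $\xi\in A$ is prescribed. For every $h$, as $t\downarrow0$,

$$
t\min_{\eta\in S}\eta\cdot h-o(t)\ \le\ v(x_0+th)-v(x_0)\ \le\ t\,\sigma_{y_0}(h)+o(t). \tag{11}
$$

The upper bound is (4). The lower bound is (6) when $S=\{\xi\}$. When $S=\partial v(x_0)$, it follows from the definition of $v^0(x_0;-h)$ with base points $x_0+th$.

Let $\rho$ be the support function of the compact convex set

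$$
C=\operatorname{co}\Big(\{0\}\cup\{\nabla f-(\eta,0)\mid\eta\in S\}\cup\{\nabla g_i\mid i\in I\}\Big).
$$

Since $S$ is convex, every element of $C$ has the form (7) with $\alpha\ge0$.

*Case (Q2).* Take $N\ge1$ with $\sum_i\pi_i\le N$ on $\Pi^2(y_0)$. For $d=(h,e)$ and $\pi\in\Pi^2(y_0)$, the equation $\nabla_yl=0$ gives

$$
\nabla_xl\cdot h-\nabla f\cdot d=\sum_{i\in I}\pi_i\nabla g_i\cdot d\le N\rho(d).
$$

Together with (11), this shows that at the point $(x_0,y_0)+td$,

$$
f-v\le t\rho(d)+o(t),\qquad v-f\le tN\rho(d)+o(t),\qquad g_i\le t\rho(d)+o(t). \tag{12}
$$

Calmness now yields, with $\kappa'=\kappa N$,

$$
\nabla F\cdot d+\kappa'\rho(d)\ge0\quad\text{for all }d. \tag{13}
$$

By separation, $-\nabla F\in\kappa'C\subseteq K(S)$.

*Case (Q3).* Put $d_0=(0,e_0)$. For any $d$ and any $\epsilon>0$, the direction $d'=d+(\rho(d)+\epsilon)d_0$ satisfies $\nabla g_i\cdot d'<0$ for $i\in I$. It therefore points into $\{g\le0\}$, and the first inequality of (12) gives $\nabla F\cdot d'+\kappa\rho(d')\ge0$. Use the sublinearity of $\rho$ and let $\epsilon\to0$. We obtain (13) with $\kappa'=\kappa+|\nabla F\cdot d_0+\kappa\rho(d_0)|$, and conclude as before.

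*Case (Q4).* Local optimality gives $-\nabla F\in T^\circ\subseteq K(\partial v(x_0))$.

*Case (Q1).* This case cannot occur. By (11), the compact convex sets $\partial v(x_0)$ and $\operatorname{co}D(y_0)$ cannot be strictly separated, so they meet. A common point has the form $\xi=\nabla_xl(x_0,y_0;\pi)$ with $\pi\in\Pi^1(y_0)$, because $\Pi^1(y_0)$ is convex. Then (7) vanishes for $\alpha=1$ and $\theta=\pi$. □

The failure of (Q1) is the observation of Ye and Zhu (1995). The freedom to prescribe a subgradient satisfying (6) appears in Mordukhovich, Nam and Phan (2012). Under (Q4) we do not assert that $\xi\in A$. If the cone in (Q4) is itself formed with $A$, however, the same line of proof gives $\xi\in A$.

**Example.** The inclusions of Theorem 1 can both be strict. Let $x_0=0$, $y=(a,b)\in Y=\mathbf R^2$, and

$$
f=b,\qquad g_1=a^2-b,\qquad g_2=x-a^2-a^3-b .
$$

Then $O(0)=\{(0,0)\}$, and the Mangasarian–Fromovitz condition holds there, so we are in case (b).

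We have $v(x)=\min_a\max\{a^2,\ x-a^2-a^3\}$. Thus $v(x)=0$ for $x\le0$, and $v(2a^2+a^3)=a^2$ for $a>0$. On the latter branch $v'=2/(4+3a)$. Hence $\partial v(0)=[0,\tfrac12]$.

The first-order multipliers are $\pi=(1-s,s)$ with $0\le s\le1$, and $\nabla_xl=s$. The two constraint gradients in $y$ are independent for small $a\ne0$. So $\{0\}\in\mathcal M(y_0)$, and $D(y_0)=[0,1]$.

For $s=0$ we have $L(0,y)\ge a^2$ near the origin, so $(1,0)$ is augmentable. For $s\ge\frac12$, any $r$, $b=0$ and small $a>0$,

$$
L\le l+\tfrac r2|g|^2=(1-2s)a^2-sa^3+O(a^4)<0 .
$$

So these multipliers are not augmentable, and

$$
\emptyset\ne A\subseteq[0,\tfrac12)\subsetneq\partial v(0)\subsetneq D(y_0).
$$

This disproves CF(23) and CF(24), and also the variant CF(19) with $\Pi^2$, under their stated hypotheses.

## 5 Two Special Classes of BLPP

### 5.1 A lower semicontinuous marginal map

**Corollary 2** *Under the hypotheses of Theorem 2, in case (b), there are $\alpha\in\mathbf R$, $\pi\in\Pi^1(y_0)$ and $\theta$ satisfying (10) such that*

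$$
\nabla F+(\theta-\alpha\pi)^T\nabla g=0 .
$$

**Proof.** By (5), $\xi=\nabla_xl(x_0,y_0;\pi)$ for some $\pi\in\Pi^1(y_0)$. Hence $\nabla f-(\xi,0)=-\pi^T\nabla g$. Substitute this in (8) and (9). □

This is the conclusion of Theorem 4 of CF, without convexity and without uniqueness of the multiplier.

### 5.2 The min-max problem

**Corollary 3** *Let $F=-f$, let $(x_0,y_0)$ be a global solution of the BLPP, and assume (a) or (b). Then (8)–(10) hold with no further qualification on $(P2)$.*

**Proof.** For $x$ near $x_0$ the set $O(x)$ is nonempty, so optimality gives $-v(x)\ge-v(x_0)$. Therefore $F+|f-v|\ge-v(x)\ge F(x_0,y_0)$, and (Q2) holds with $\kappa=1$. □

The corresponding fact for partial calmness is due to Ye and Zhu (1995).

## 6 Conclusion

The analytic content of the theorem of Chen and Florian lies in inequality (4), which comes from the derivative tests for a single smooth function. Its second-level consequences are the Lipschitz continuity of $v$ and the estimate (5), and one separation argument then gives the multiplier rule under calmness. The equality formulae for $\partial v$ must be replaced by the inclusions of Theorem 1. We have not decided whether, in (Q3), the Mangasarian–Fromovitz condition can be weakened to $\Pi_0^2(y_0)=\{0\}$ for a general $C^1$ objective $F$.
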